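\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Certified Convergence in Distributed Gradient Tracking With Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ballotta, Carli, Iannelli, Cao, and Schenato recently gave a convergence certificate for Distributed Gradient Tracking with scalar quadratic costs. It involves only the essential spectral radius of the consensus matrix and the dispersion of the local curvatures, and their main theorem says that it can always be satisfied. Their proof counts eigenvalues along a matrix homotopy, using a Schur complement and a determinant factorization. We obtain the same certificate, with the same constants, by taking norms in the equation of a single eigenvector. The main theorem then follows by substituting an explicit stepsize. The argument also certifies larger stepsizes under strong heterogeneity and applies to non-commuting local Hessians. Finally, we derive the guarantees for the optimized and adaptive stepsize rules.
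\end{abstract}

\section{Introduction}

Distributed gradient tracking (DGT) lets a network of agents minimize a sum of local costs exactly with a constant stepsize~\cite{next,quli}. That small stepsizes give linear convergence is well known. The usual proofs compare three error norms through a nonnegative $3\times3$ matrix~\cite{quli,xin,pu} or close a small-gain loop~\cite{nedic}. More recently, frequency-domain methods have given worst-case rates for two variants of DGT~\cite{tian}, and unrolling the tracker has sharpened the dependence on the network~\cite{alghunaim}. These results are expressed through smoothness and strong convexity constants. Similarity of the local Hessians is exploited in~\cite{sun}.

For scalar quadratic costs, Wang \emph{et al.}~\cite{wang} found a test that depends only on the essential spectral radius $\sigma$ and the curvature dispersion $\eta$. An explicit inequality $\Phi<1$ guarantees a convergence factor below $r$~\cite[Lemma~3]{wang}, and their main theorem provides a stepsize and a radius $r<1$ that pass the test~\cite[Theorem~1]{wang}. The general analyses above do not supply this test, and the only proof of it that we know is the original one. It writes the dynamics as a block matrix in the eigenbasis of the network and deforms this matrix to the one for uniform curvatures. A Schur complement and the matrix determinant lemma show that no eigenvalue meets the circle $|z|=r$ during the deformation. Feasibility is then obtained from root-locus formulas and two limits.

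\subsubsection*{Contribution}
We prove the certificate (Lemma~\ref{lem:cert}) and the main theorem (Theorem~\ref{thm:main}) without these steps. The consensus and disagreement parts of an eigenvector bound each other, which forces $\Phi\ge1$ at the modulus of any eigenvalue beyond the nominal radius. Since $\Phi$ is non-increasing, the whole region $|z|\ge r$ is excluded at once, and no eigenvalues need to be counted. Feasibility is a substitution.

The function $\Phi$, the elementary bounds that produce its factors, and the adaptive algorithm are due to~\cite{wang}. Locating eigenvalues by taking norms in the eigenvector equation is the classical device of Bauer and Fike~\cite{bauer} and of block Gershgorin theorems~\cite{feingold}. The invariant subspace that we use is standard; see~\cite{bin}. What is new is the shorter route. No result of~\cite{wang} is assumed.

\textit{Organization:}
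Sections~\ref{sec:setup} and~\ref{sec:uniform} fix the model and the nominal radius. Section~\ref{sec:cert} proves the main theorem. The rest of the paper draws consequences from it: Section~\ref{sec:opt} treats the optimized stepsize, Section~\ref{sec:adaptive} treats its adaptive version, and Section~\ref{sec:end} concludes.

\section{Setup and Problem Formulation}\label{sec:setup}

\subsection{Quadratic Costs and the Tracking Recursion}

\begin{assumption}\label{ass:graph}
The $N\ge2$ agents communicate over a connected undirected graph. The matrix $W$ is symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors.
\end{assumption}

\begin{assumption}\label{ass:cost}
Agent $i$ holds $f_i(x)=\frac12h_i(x-b_i)^2+c_i$, where $x\in\mathbb R$ and $h_i>0$.
\end{assumption}

Both assumptions hold throughout. Let $x^\star$ minimize $\sum_if_i$, let $\bar h$ be the mean of the $h_i$, and put
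\[
J:=\tfrac1N\mathbf 1\mathbf 1^\top,\qquad D:=\operatorname{diag}(h_i/\bar h),\qquad \Delta:=D-I.
\]
With $\|\cdot\|$ the Euclidean or spectral norm, the two problem parameters are
\[
\sigma:=\|W-J\|<1,\qquad \eta:=\|\Delta\|=\max_i|h_i/\bar h-1|.
\]
We have $WJ=JW=J$. Also $J\Delta J=0$, because the diagonal entries of $\Delta$ sum to zero.

Divide the gradient trackers by $\bar h$ and collect the local stepsizes in $B:=\bar h\operatorname{diag}(\alpha_i)$. DGT then reads
\begin{equation}\label{eq:dgt}
\begin{aligned}
x_{k+1}&=W(x_k-By_k),\\
y_{k+1}&=Wy_k+D(x_{k+1}-x_k).
\end{aligned}
\end{equation}
The trackers start at the local gradients, so $y_0=D(x_0-b)$.\footnote{The initialization printed in~\cite{wang} omits $b_i$, which would make the iterates independent of $b$. This does not affect the system matrix.} A common stepsize $\alpha$ corresponds to $B=\beta I$, where $\beta:=\alpha\bar h$ is the normalized stepsize.

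\subsection{Problem Statement: Certifying the Convergence Factor}

Let $M(B)$ be the linear map defined by~\eqref{eq:dgt}. It fixes $(\mathbf 1,0)$ and conserves $J(y-Dx)$. Hence the error $(x_k-x^\star\mathbf 1,y_k)$ evolves under $M(B)$ inside the invariant hyperplane
\[
\mathcal S:=\{(x,y)\in\mathbb C^{2N}:Jy=JDx\}.
\]
Let $A(\beta)$ be the restriction of $M(\beta I)$ to $\mathcal S$. Its spectral radius $\rho(A(\beta))$ is the convergence factor of DGT. Since $(\mathbf 1,0)\notin\mathcal S$, its spectrum is that of $M(\beta I)$ with one copy of the eigenvalue $1$ removed. This is also the spectrum of the reduced matrix called $A(\beta)$ in~\cite[(7)--(8)]{wang}.

\begin{problem}
Knowing only $\sigma$ and $\eta$, find $\beta$ and $r<1$ such that $\rho(A(\beta))<r$.
\end{problem}

\section{Nominal Radius for Uniform Curvatures}\label{sec:uniform}

The certificate is stated in terms of the polynomials
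\[
P_\lambda(z):=(z-\lambda)^2+\beta\lambda(z-1),\qquad \lambda\in[-\sigma,\sigma],
\]
which describe the disagreement modes when $\eta=0$. For $\beta\in[0,2]$, let $R_T=R_T(\beta,\sigma)$ be the largest modulus of a root of any of them. As in~\cite[(14)]{wang}, set $R_0:=\max\{|1-\beta|,R_T\}$. Factoring $P_\lambda$ gives
\begin{equation}\label{eq:lower}
|P_\lambda(z)|\ge(|z|-R_T)^2\qquad\text{for }|z|\ge R_T.
\end{equation}
The roots of $P_\lambda$ are
\begin{equation}\label{eq:roots}
\lambda(1-\beta/2)\pm\sqrt{\beta\lambda\bigl(1-\lambda(1-\beta/4)\bigr)},
\end{equation}
so the triangle inequality gives
\begin{equation}\label{eq:crude}
R_T\le\sigma+\sqrt{2\beta}.
\end{equation}

The main theorem needs only~\eqref{eq:lower} and~\eqref{eq:crude}. The next lemma confirms that $R_T$ equals the closed form used in~\cite[(18)]{wang}.

\begin{lemma}\label{lem:closed}
$R_T=\max\{R_+,R_-\}$, where $R_+$ is the larger root of $P_\sigma$ and $R_-:=\sqrt{\sigma(\sigma+\beta)}$.
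\end{lemma}

\begin{IEEEproof}
For $\lambda\le0$, the roots~\eqref{eq:roots} are conjugate. Their squared modulus $\lambda(\lambda-\beta)$ is largest at $\lambda=-\sigma$, where it equals $R_-^2$. For $\lambda\ge0$ they are real, and the larger root $\zeta$ has the larger modulus. If $\zeta\le\sigma$, then $\zeta\le R_-$. Otherwise
\[
0<(\zeta-\sigma)^2\le(\zeta-\lambda)^2=\beta\lambda(1-\zeta)\le\beta\sigma(1-\zeta),
\]
so $P_\sigma(\zeta)\le0$ and $\zeta\le R_+$.
\end{IEEEproof}

\section{Certified Constant Stepsize in the General Case}

\subsection{Convergence Certification}\label{sec:cert}

For $r>R_0$, the certificate function of~\cite{wang} is
\begin{equation}\label{eq:phi}
\Phi(r):=\beta\eta\left(1+\frac{\beta\eta}{r-|1-\beta|}\right)\frac{\sigma(1+r)}{(r-R_T)^2}.
\end{equation}
It is non-increasing in $r$, because $(1+r)/(r-R_T)$ is decreasing.

\begin{lemma}[Convergence certificate]\label{lem:cert}
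Let $\beta\in(0,2)$ and $r>R_0$. If $\Phi(r)<1$, then $\rho(A(\beta))<r$.
\end{lemma}

\begin{IEEEproof}
Suppose that $(x,y)\in\mathcal S$ is an eigenvector whose eigenvalue $z$ satisfies $|z|\ge r$. By~\eqref{eq:dgt},
\[
(zI-W)x=-\beta Wy,\qquad (zI-W)y=(z-1)Dx.
\]
Here $x\ne0$, since $x=0$ would give $zy=Wy=0$. Write $x=x_c+x_d$ with $x_c:=Jx$. Apply $J$ to the first equation and use $Jy=JDx=x_c+J\Delta x_d$ to get
\begin{equation}\label{eq:cons}
(z-1+\beta)x_c=-\beta J\Delta x_d.
\end{equation}
As $|z|>|1-\beta|$, this shows that $x_d\ne0$. Eliminating $y$ gives $(zI-W)^2x=-\beta(z-1)W(I+\Delta)x$. Apply $I-J$ to get
\begin{multline}\label{eq:dis}
\bigl[(zI-W)^2+\beta(z-1)W\bigr]x_d\\
=-\beta(z-1)(W-J)\Delta x.
\end{multline}
The vector $x_d$ is a sum of orthogonal eigenvectors of $W$ with eigenvalues $\lambda\in[-\sigma,\sigma]$, and the bracket multiplies each by $P_\lambda(z)$. Taking norms in~\eqref{eq:dis}, and using~\eqref{eq:lower} and then~\eqref{eq:cons}, we obtain
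\begin{equation}\label{eq:key}
\begin{aligned}
(|z|-R_T)^2&\le\beta\sigma\eta\,|z-1|\,\frac{\|x\|}{\|x_d\|}\\
&\le\beta\sigma\eta\,|z-1|\left(1+\frac{\beta\eta}{|z-1+\beta|}\right).
\end{aligned}
\end{equation}
Since $|z-1|\le1+|z|$ and $|z-1+\beta|\ge|z|-|1-\beta|$, it follows that $1\le\Phi(|z|)\le\Phi(r)$, a contradiction.
\end{IEEEproof}

We can now prove~\cite[Theorem~1]{wang}, with an explicit stepsize and radius.

\begin{theorem}[Feasibility of the certificate]\label{thm:main}
Let $\sigma\in[0,1)$ and $\eta\ge0$, and take
\[
0<\beta\le\frac{(1-\sigma)^2}{16(1+\eta)^2},\qquad r:=1-\frac\beta2.
\]
Then $R_0<r<1$ and $\Phi(r)<1$. Hence $\rho(A(\beta))<r$ for every network size, consensus matrix, and set of curvatures with parameters $(\sigma,\eta)$.
\end{theorem}

\begin{IEEEproof}
We have $r-|1-\beta|=\beta/2$. By~\eqref{eq:crude} and $\sqrt\beta\le(1-\sigma)/4$,
\begin{equation}\label{eq:gap}
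r-R_T>1-\sigma-2\sqrt\beta\ge\frac{1-\sigma}{2}.
\end{equation}
Thus $r>R_0$ and
\[
\Phi(r)\le\frac{8\beta\eta(1+2\eta)}{(1-\sigma)^2}<\frac{16\beta(1+\eta)^2}{(1-\sigma)^2}\le1.
\]
Lemma~\ref{lem:cert} gives the last claim.
\end{IEEEproof}

This completes the proof of the main theorem. The same argument gives two further results.

\begin{remark}[Larger stepsizes]\label{rem:large}
If $R_0<r<1$, then $\Phi(r)\ge\Phi(1)\ge2\sigma\beta\eta(1+\eta)/(1-\sigma)^2$. For fixed $\sigma>0$, the test $\Phi<1$ therefore accepts only stepsizes of order at most $\eta^{-2}$. Inequality~\eqref{eq:key} gives more:
\[
\rho(A(\beta))<1-\frac\beta2\quad\text{whenever}\quad0<\beta\le\frac{(1-\sigma)^2}{16(1+\eta)}.
\]
Indeed, \eqref{eq:gap} still holds for $r=1-\beta/2$. An eigenvalue with $|z|\ge r$ has $|z-1+\beta|\ge\beta/2$, hence $|z-1|\le3|z-1+\beta|$. As $3\beta\eta\le1$, inequality~\eqref{eq:key} yields the contradiction
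\[
1\le\frac{\beta\eta(2+|z|)}{(|z|-R_T)^2}\le\frac{\beta\eta(2+r)}{(r-R_T)^2}\le\frac{12\beta\eta}{(1-\sigma)^2}<1.
\]
This recovers the inverse-linear dependence on curvature familiar from smoothness-based analyses such as~\cite{alghunaim}.
\end{remark}

\begin{remark}[Non-commuting Hessians]\label{rem:vector}
Multi-dimensional quadratics are left for future work in~\cite{wang}. Let the local Hessians $H_i$ be symmetric, let their mean $\bar H$ have eigenvalues $\mu_j$, and assume $0<\alpha\mu_j<2$. Replace $W$ and $J$ by $W\otimes I$ and $J\otimes I$. Equations~\eqref{eq:cons} and~\eqref{eq:dis} then hold with $I\otimes\alpha\bar H$ in place of $\beta$ on the left and $\alpha\operatorname{diag}(H_i-\bar H)$ in place of $\beta\Delta$ on the right. The matrices $W\otimes I$ and $I\otimes\bar H$ share an orthonormal eigenbasis, so the norm estimates are unchanged. Thus Lemma~\ref{lem:cert} holds with $|1-\beta|$, $R_T$, and $\beta\eta$ replaced, respectively, by
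\[
\|I-\alpha\bar H\|,\quad\max_jR_T(\alpha\mu_j,\sigma),\quad\alpha\max_i\|H_i-\bar H\|.
\]
\end{remark}

\subsection{Optimizing the Certified Radius}\label{sec:opt}

For $\beta\in[0,2]$, define
\[
\widehat\rho(\beta,\sigma,\eta):=\inf\{r>R_0:\Phi(r)<1\}.
\]
Lemma~\ref{lem:cert} gives $\rho(A(\beta))\le\widehat\rho$ for $\beta\in(0,2)$. The stepsize rule of~\cite{wang} minimizes $\min\{\widehat\rho,1\}$ over $\beta$. By Theorem~\ref{thm:main}, this is the same as minimizing $\widehat\rho$. The following statement is~\cite[Lemma~4]{wang}.

\begin{lemma}[Continuity of the stepsize rule]\label{lem:rule}
For every $(\sigma,\eta)\in[0,1)\times[0,\infty)$, the function $\widehat\rho(\cdot,\sigma,\eta)$ has a unique minimizer $\widehat\beta^\star(\sigma,\eta)$. This minimizer lies in $(0,2)$ and is continuous in $(\sigma,\eta)$, and the minimum is less than $1$.
\end{lemma}

\begin{IEEEproof}
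See Appendix~\ref{app:rule}, where uniqueness comes from convexity in $1/\beta$.
\end{IEEEproof}

\section{Certified Adaptive Uncoordinated Stepsizes}\label{sec:adaptive}

The algorithm CA-DGT of~\cite{wang} estimates $\bar h$, $\sigma$, and $\eta$ while DGT runs. The agents compute $\widehat h_k=W^kh$ and $\nu_k=W^k\nu_0$, where $h=(h_i)$ and the entries of $\nu_0$ are i.i.d.\ with a density. With $s_k:=\nu_{k+1}-\nu_k$, agent $i$ forms
\[
\widehat\sigma^0_{i,k}:=\sqrt{|s_{i,k}|/|s_{i,k-2}|},\qquad\widehat\eta^0_{i,k}:=|h_i/\widehat h_{i,k}-1|.
\]
If $k<2$ or $s_{i,k-2}=0$, the first estimate keeps its previous value, initially $0$.

These estimates are spread by dynamic max consensus~\cite{deplano}. Let $m$ be at least the graph diameter. For $\ell=1,\dots,m$, the variable $\widehat\sigma^\ell_{i,k}$, initially $0$, is the maximum of $\widehat\sigma^{\ell-1}_{j,k-1}$ over $j=i$ and the neighbors $j$ of $i$. The variables $\widehat\eta^\ell_{i,k}$ are defined in the same way. Agent $i$ uses the stepsize $\alpha_{i,k}:=\beta_{i,k}/\widehat h_{i,k}$, where $\beta_{i,k}:=\widehat\beta^\star(\widehat\sigma^m_{i,k},\widehat\eta^m_{i,k})$ if $\widehat\sigma^m_{i,k}<1$, and $\beta_{i,k}:=0$ otherwise.

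\begin{theorem}[Almost sure convergence of CA-DGT]\label{thm:adaptive}
Almost surely, $\beta_{i,k}\to\widehat\beta^\star(\sigma,\eta)$ and $x_{i,k}\to x^\star$ for every agent $i$.
\end{theorem}

\begin{IEEEproof}
Let $E_\lambda$ be the orthogonal projector onto $\ker(W-\lambda I)$, and let $e_i$ be the $i$th coordinate vector. Then
\[
s_{i,k}=\sum_{\lambda\ne1}\lambda^k(\lambda-1)(E_\lambda e_i)^\top\nu_0.
\]
Let $\sigma_i$ be the largest $|\lambda|$ with $\lambda\ne1$ and $E_\lambda e_i\ne0$, so that $\max_i\sigma_i=\sigma$. If $\sigma_i=0$, then $\widehat\sigma^0_{i,k}=0$ for all $k$. Otherwise $s_{i,k}/\sigma_i^k$ converges along even and odd $k$, respectively, to
\[
\bigl((\sigma_i-1)E_{\sigma_i}e_i\mp(\sigma_i+1)E_{-\sigma_i}e_i\bigr)^\top\nu_0.
\]
The two vectors in parentheses are orthogonal and not both zero, so both limits are almost surely nonzero. Hence $\widehat\sigma^0_{i,k}\to\sigma_i$.

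For $k\ge m$ we have $\widehat\sigma^m_{i,k}=\max_j\widehat\sigma^0_{j,k-m}$, which tends to $\sigma$. Likewise, $\widehat h_{i,k}\to\bar h$ gives $\widehat\eta^m_{i,k}\to\eta$. Lemma~\ref{lem:rule} now yields $\beta_{i,k}\to\widehat\beta^\star$, so $B_k:=\bar h\operatorname{diag}(\alpha_{i,k})\to\widehat\beta^\star I$.

Since $\rho(A(\widehat\beta^\star))<1$, some norm on $\mathcal S$ makes $A(\widehat\beta^\star)$ a strict contraction. Every $M(B_k)$ preserves $\mathcal S$, and the restrictions converge to $A(\widehat\beta^\star)$. They are therefore eventually contractions with a common factor below $1$, and the error tends to zero.
\end{IEEEproof}

\begin{remark}[The ratio test]
Theorem~\ref{thm:adaptive} is~\cite[Theorem~2]{wang} for the estimator that is analyzed there. The pseudocode in~\cite{wang} also rejects denominators below a fixed $\varepsilon_\nu>0$, and with that safeguard the exact limit can fail. For Gaussian $\nu_0$, the event $\max_i|\nu_{i,0}|<\varepsilon_\nu/2$ has positive probability. On this event no ratio is ever accepted, so $\beta_{i,k}=1$ for all $k$. But $\widehat\beta^\star(\sigma,0)\ne1$ for $\sigma>0$, because $\widehat\rho=R_T$ is strictly increasing near $\beta=1$.
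\end{remark}

\section{Conclusion}\label{sec:end}

The certificate of~\cite{wang} follows from the two projections~\eqref{eq:cons} and~\eqref{eq:dis} of an eigenvector equation, and one explicit stepsize shows that it is feasible. The intermediate bound~\eqref{eq:key} keeps the factor $|z-1|$, which is small near the slow mode. Remark~\ref{rem:large} shows that this matters for large $\eta$, so optimizing~\eqref{eq:key} directly is a natural next step in stepsize design.

\appendices

\section{Proof of Lemma~\ref{lem:rule}}\label{app:rule}

\subsubsection*{Existence}
As a function of $r>R_0$, $\Phi$ is continuous and is either identically zero or strictly decreasing from $\infty$ to $0$. Consequently:
\begin{itemize}
\item $\widehat\rho<r$ if and only if $r>R_0$ and $\Phi(r)<1$;
\item $\widehat\rho>r$ if and only if $R_0>r$ or $\Phi(r')>1$ for some $r'>\max\{r,R_0\}$.
\end{itemize}
By Lemma~\ref{lem:closed}, $R_T$ is continuous, so both conditions are open in $(\beta,\sigma,\eta)$. Thus $\widehat\rho$ is jointly continuous and attains its minimum over $\beta\in[0,2]$. The minimum is below $1$ by Theorem~\ref{thm:main}. Since $\widehat\rho\ge|1-\beta|$, every minimizer lies in $(0,2)$.

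\subsubsection*{Uniqueness}
If $\sigma=0$, then $\widehat\rho=|1-\beta|$ and the claim is clear. Let $\sigma>0$ and put $u:=1/\beta$. We use that reciprocals of positive concave functions are log-convex, and that sums, products, and square roots preserve log-convexity.

First, $R_T$ is strictly decreasing and strictly convex in $u$. Indeed, $R_-=(\sigma^2+\sigma/u)^{1/2}$ is log-convex and strictly decreasing, hence strictly convex. Since $P_\sigma(\sigma)<0<P_\sigma(1)$, the root $R_+$ is the inverse function of
\[
R\mapsto u=\frac{\sigma(1-R)}{(R-\sigma)^2},\qquad\sigma<R<1.
\]
This map is strictly decreasing, with second derivative $4\sigma(R-\sigma)^{-3}+6\sigma(1-R)(R-\sigma)^{-4}>0$. Its inverse is therefore strictly decreasing and strictly convex.

If $\eta=0$, then $\widehat\rho=\max\{|1-\beta|,R_T\}$, and any point strictly between two minimizers would give a smaller value.

If $\eta>0$, let $r$ be the minimum. Every minimizer satisfies $r>R_0$ and $\Phi(r)=1$. Equivalently, $ru-|u-1|>0$ and $\Theta(u)=r$, where
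\[
\Theta(u):=R_T+\sqrt{\sigma(1+r)\left(\frac\eta u+\frac{\eta^2}{u(ru-|u-1|)}\right)}.
\]
The function $ru-|u-1|$ is concave. On the interval where it is positive, the square root is log-convex, so $\Theta$ is strictly convex. Halfway between two distinct minimizing values of $u$ we would have $\Theta<r$. This means $r>R_0$ and $\Phi(r)<1$, hence $\widehat\rho<r$, a contradiction.

\subsubsection*{Continuity}
Let $(\sigma_n,\eta_n)\to(\sigma,\eta)$. By the joint continuity of $\widehat\rho$, every limit point of $\widehat\beta^\star(\sigma_n,\eta_n)$ in $[0,2]$ minimizes $\widehat\rho(\cdot,\sigma,\eta)$. By uniqueness, it equals $\widehat\beta^\star(\sigma,\eta)$.\hfill$\blacksquare$

\end{document}
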